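# Balanced k-Clustering with Fair Outliers: A Sharp Budget Threshold under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering with outliers can treat a group unfairly by discarding too many of its points or by misrepresenting it inside the clusters. Almanza, Epasto, Panconesi and Re (WSDM 2022) asked about the trade-offs that arise when both are forbidden. We answer this question for *k*-median, *k*-means and all finite $\ell_p$ objectives when the number of groups is part of the input.

Suppose that all groups have the same outlier rate, and that a group's share of each cluster must be between $s$ and $t$ times its share of the data, for fixed $0\le s<1<t$. An algorithm may open $k$ centers, miss each balance constraint by two points, and exceed each outlier budget by a factor $\beta$, rounded up. We show that the threshold for constant-factor approximation is exactly $\beta=1+t$. Above it, a polynomial-time algorithm achieves a constant factor with centers chosen without looking at the groups. Below it, no polynomial-time algorithm achieves a factor $n^{1-\delta}$ unless the Exponential Time Hypothesis (ETH) fails, even on the line. Under ETH, the threshold for achieving any finite factor is exactly $1+t-s$. Exactly proportional clusters behave differently: for them, *k*-median has a randomized $O(\log n)$-approximation that violates no constraint.

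**Keywords:** clustering; outliers; fairness; balanced clusters; hardness of approximation.

## 1 Introduction

Objectives such as *k*-median and *k*-means can be dominated by a few distant points. The usual remedy, due to Charikar et al. [12], is to let the algorithm discard a prescribed number of *outliers*. When the points are people, this raises the question of who is discarded. Almanza et al. [3] found that standard methods remove some groups at much higher rates than others. They proposed giving each group, or *color*, $a$ its own budget $z_a$. For any number of colors, they obtained a constant-factor approximation that discards $(3k+2)z_a$ points of color $a$.

An older requirement concerns the points that remain. Every cluster should be *balanced*, containing the colors in roughly their overall proportions [9, 10, 13]. Almanza et al. exhibited instances on which either requirement alone can be met at no cost, while the two together are arbitrarily expensive. They left the combined problem open, along with the trade-off between its cost and its constraints.

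We determine this trade-off in their regime, where the number of colors is unrestricted and the budgets may be relaxed by a common factor $\beta$. Suppose that the budgets follow demographic parity, and that each color's share of a cluster must be between $s$ and $t$ times its share of the input. As is customary [9, 10], the output may miss a balance constraint by an additive constant, here two points. For fixed rationals $0\le s<1<t$, the best approximation factor achievable in polynomial time is as follows.

| Budget factor | Upper bound | Lower bound under ETH |
|---|---|---|
| $\beta>1+t$ | $O(1)$ | |
| $1+t-s\le\beta<1+t$ | $n^{O(1)}$; randomized $O(n\log n)$ for *k*-median | $n^{1-\delta}$ for every $\delta>0$ |
| $\beta<1+t-s$ | | no finite factor |

For *k*-median and *k*-means, the first row includes $\beta=1+t$, with factors 9.1 and 87. For example, under the 80% rule ($s=0.8$, $t=1.25$), *k*-median has a 9.1-approximation with 2.25 times the budgets. With 2.24 times the budgets, ETH excludes an $n^{0.99}$-approximation.

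The main technical contribution is the lower bound at $1+t$. It does not depend on $s$, although requiring every cluster to contain every color would seem to protect each color from being discarded. The hard instances have many small colors and a vanishing outlier rate. We make no hardness claim when the number of colors or the rate is fixed.

The matching algorithm is a short adaptation of a reduction of Bera et al. [9]. It takes the centers of an ordinary algorithm for clustering with outliers, and it consults the colors only when assigning points. Thus, under ETH, no efficient use of the colors in choosing centers can lower the threshold. The analysis also gives a guarantee, with enlarged budgets, for the heuristic in [3] that forces fairness on an unfair algorithm, provided that some good solution over-represents no color by much.

Finally, we consider exact proportions, $s=t=1$. Fair outliers alone admit no finite approximation with exact budgets unless P = NP [3]. Once exact balance is also required, *k*-median has a randomized $O(\log n)$-approximation with no violation, for any number of colors. In this case the second fairness constraint makes approximation easier.

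*Road map.* Section 2 discusses earlier work and Section 3 sets up notation. Section 4 states the lower bounds. Sections 5 and 6 give the algorithms that meet the two thresholds. Section 7 treats exact balance and Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

Our problem combines two lines of research, which have mostly developed separately.

*Clustering with outliers.* Charikar et al. [12] gave a bi-criteria algorithm for *k*-median with a single budget. Krishnaswamy, Li and Sandeep [24] obtained factors $7.081+\epsilon$ for *k*-median and $53.002+\epsilon$ for *k*-means, with $k$ centers and no extra outliers. We use these results as black boxes.

*Fairness of clustering.* Balanced clustering originates with Chierichetti et al. [13]. Bera et al. [9] and Bercea et al. [10] handle general bounds on the shares with additive violations, and Ahmadian et al. [2] study upper bounds alone. Our algorithm follows [9] in moving optimal clusters to nearby unconstrained centers, and it uses the flow rounding of [10]. Tree embeddings were applied to balanced *k*-median without outliers in [6, 16].

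*Fairness of outlier removal.* Per-color budgets were introduced for *k*-center in [7], and constant factors for a fixed number of colors followed [4, 21]. For *k*-median with $c$ colors, Dabas, Khuller and Rivkin [15] replaced the violation $3k+2$ of [3] by $c+\epsilon$, at cost factor $O(c/\epsilon)$. These algorithms do not produce balanced clusters. The zero-cost case of their problem is essentially min–max item selection, which has no constant-factor approximation unless P = NP [23].

*Both requirements together.* Dabas, Gupta and Inamdar [14] approximate balanced *k*-median with per-color budgets in time exponential in $k$ and in the number of outliers. Arutyunova et al. [5] use outliers to reach exact ratios in *k*-center. We know of no earlier polynomial-time guarantee for *k*-median or *k*-means under both requirements with an unrestricted number of colors.

*Hardness techniques.* Our set system starts from Dinur's PCP [17]. It combines the consistency graph of [19] with the subexponential blocks of [1, 11]. Turning short certificates of inconsistency into covering constraints is in the spirit of [22].

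## 3 Preliminaries

The input has a set $X$ of $n$ points and a set $F$ of $\mathrm{poly}(n)$ candidate centers in a metric space with distance $d$. Several points may share a location. The set $X$ is partitioned into colors $\{X_a\}_{a\in\mathcal A}$ of sizes $n_a$. Each color has an integer budget $z_a\le n_a$ and rational bounds $0\le\ell_a\le u_a\le1$. We write $z=\sum_a z_a$. The exponent $p\ge1$ is a fixed constant.

A *solution* opens at most $k$ centers and assigns some of the points to them. The unassigned points are its outliers. Its cost is the sum of the $p$-th powers of the assignment distances. A set $P\subseteq X$ is *balanced with slack* $\Delta$ if
$$\ell_a|P|-\Delta\le|P\cap X_a|\le u_a|P|+\Delta\qquad\text{for all }a,$$
and *balanced* if this holds with $\Delta=0$.

A solution is *feasible* if all its clusters are balanced and it has at most $z_a$ outliers of each color $a$. We treat the budgets as upper bounds. Without balance constraints, this is equivalent to the formulation of [3]. The least cost of a feasible solution is $OPT$.

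An *$(\alpha,\beta)$-approximation* returns, on every instance that has a feasible solution, a solution such that:

- its cost is at most $\alpha\cdot OPT$;
- it has at most $\lceil\beta z_a\rceil$ outliers of each color $a$;
- its clusters are balanced with slack 2.

An *$(s,t)$-instance* is one in which $z_a/n_a$ is the same for all colors, $\ell_a=s\,n_a/n$, and $u_a=\min\{1,t\,n_a/n\}$. On such instances,
$$u_az\le tz_a\qquad\text{and}\qquad(u_a-\ell_a)z\le(t-s)z_a.\tag{1}$$

The *plain* problem ignores the colors and allows $z$ outliers in total. A plain $(\alpha,\beta_0)$-algorithm opens at most $k$ centers, discards at most $\beta_0z$ points, and pays at most $\alpha$ times the plain optimum. The plain optimum is at most $OPT$.

We use one linear program throughout. For centers $C\subseteq F$ and real budgets $\boldsymbol z'$, the program $LP(C,\boldsymbol z')$ minimizes $\sum_{x\in X,\,i\in C}y_{xi}\,d(x,i)^p$ over $y\ge0$, subject to
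$$\sum_iy_{xi}\le1,\qquad \ell_a\sum_{x\in X}y_{xi}\le\sum_{x\in X_a}y_{xi}\le u_a\sum_{x\in X}y_{xi},\qquad \sum_i\sum_{x\in X_a}y_{xi}\ge n_a-z'_a$$
for all points $x$, centers $i$ and colors $a$.

We use ETH in the form that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [20].

## 4 Lower Bounds

We begin with the two limits on what an efficient algorithm can achieve. In both, $0\le s<1<t$ are fixed rationals, $\beta\ge1$ is fixed, and the number of colors is part of the input.

**Theorem 4.1.** *Let $\beta<1+t$ and $0<\delta<1$. Unless ETH fails, there is no polynomial-time $(n^{1-\delta},\beta)$-approximation for $(s,t)$-instances on the real line.*

**Theorem 4.2.** *Let $\beta<1+t-s$. Unless ETH fails, there is no polynomial-time $(\alpha,\beta)$-approximation for $(s,t)$-instances on the real line, for any finite $\alpha=\alpha(n)$.*

The proofs are in Appendix A. They remain valid if the algorithm may place centers anywhere on the line, and if the slack 2 is replaced by any constant.

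In both constructions, the algorithm must leave $q$ heavily populated locations without a center. A good choice spreads the resulting losses over the colors. We show that it is hard to tell whether a good choice exists or whether, for every choice, some color is over-represented by a factor $t$ at all $q$ locations. In the second case, that color loses about $t$ budgets at these locations. It loses further points that no solution can serve.

If all points stay where they are, the lower balance bound makes even a good choice spend an $s$ fraction of every budget. This leaves room for $1-s$ budgets of unservable points and gives Theorem 4.2.

For Theorem 4.1, we place a *hub* next to each location. When the location is closed, the hub absorbs every small color that is not over-represented there. It cannot absorb an over-represented color, whose share of the hub is already at its upper bound. Making room would require moving many majority points, which is polynomially more expensive. A good choice now spends almost none of the small colors' budgets, and the threshold rises to $1+t$.

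## 5 BlindAssign: an Algorithm with Color-Blind Centers

We now show that the budget factor $1+t$ is enough. The guarantees of this section hold for arbitrary budgets and balance bounds.

### 5.1 The algorithm

> **Algorithm 1** BlindAssign
>
> **Input:** an instance and a plain $(\alpha,\beta_0)$-algorithm $A$.
>
> 1. $C\leftarrow A(X,F,k,z)$.
> 2. $z'_a\leftarrow z_a+\beta_0u_az$ for every color $a$.
> 3. Solve $LP(C,\boldsymbol z')$.
> 4. Round its solution by a minimum-cost flow and return the result.

*Choosing the centers.* Only the centers of $A$ are kept. Its outliers could all have the same color, so the linear program selects the outliers anew.

*Why a good assignment exists.* Deleting the outliers of $A$ from an optimal cluster could destroy its balance. Instead, if $A$ serves a $\theta$ fraction of the cluster, we keep a $\theta$ fraction of *every* point in it. This slice is balanced, and the points served by $A$ pay for moving it to $C$. The discarded part is balanced as well, so no color bears too much of the loss.

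### 5.2 Theoretical guarantees

The following results are proved in Appendix B.

**Theorem 5.1.** *On every instance that has a feasible solution, BlindAssign returns a solution of cost at most $(2+\alpha^{1/p})^p\,OPT$. Its clusters are balanced with slack 2, and it has at most $\lceil z_a+\beta_0u_az\rceil$ outliers of each color $a$.*

**Theorem 5.2.** *For $(s,t)$-instances with any number of colors, the following exist in polynomial time:*

1. *a $(9.1,\,1+t)$-approximation for k-median;*
2. *an $(87,\,1+t)$-approximation for k-means;*
3. *an $(O(1/\epsilon),\,1+(1+\epsilon)t)$-approximation for every fixed $p\ge1$ and every $\epsilon\in(0,1]$.*

If balanced output is not required, the linear program can be skipped.

**Corollary 5.3.** *Suppose that some solution of cost $\Phi$ respects the budgets, and that each color $a$ makes up at most a $u_a$ fraction of each of its clusters. Take the centers of a plain $(\alpha,\beta_0)$-algorithm, and discard the $\lceil z_a+\beta_0u_az\rceil$ farthest points of each color $a$ (all of them, if there are fewer). The resulting cost is at most $(2+\alpha^{1/p})^p\,\Phi$.*

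*Running time.* BlindAssign makes one call to $A$, solves one linear program with at most $nk$ variables, and computes one minimum-cost flow.

## 6 Between the Two Thresholds

If a polynomial cost factor is acceptable, the budget factor can be lowered to $1+t-s$.

### 6.1 The algorithm

We split the space into parts of bounded diameter without cutting any optimal cluster. The *capacity* of a part $Q$ is the largest total weight of a balanced fractional subset of $Q\cap X$. Here each point receives a weight in $[0,1]$, and the share constraints apply to the weights. The capacity can be computed by linear programming.

> **Algorithm 2** TopParts
>
> **Input:** an instance and a partition of $X\cup F$.
>
> 1. Among the parts that meet $F$, take the $k$ of largest capacity (all of them, if there are fewer).
> 2. Let $C$ contain one candidate center from each chosen part.
> 3. $z'_a\leftarrow z_a+(u_a-\ell_a)z$ for every color $a$.
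> 4. If $LP(C,\boldsymbol z')$ is feasible, solve it and return the rounded solution.

### 6.2 Theoretical guarantees

Appendix C specifies polynomially many partitions to try and proves the following.

**Theorem 6.1.** *On every instance that has a feasible solution, one can find in polynomial time a solution of cost at most $2^pn^{p+1}\,OPT$ whose clusters are balanced with slack 2 and which has at most $\lceil z_a+(u_a-\ell_a)z\rceil$ outliers of each color $a$. For $p=1$, a randomized version has cost $O(n\log n)\,OPT$ with probability at least $1/2$.*

By (1), the budget factor on $(s,t)$-instances is $1+t-s$, which matches Theorem 4.2.

## 7 Exactly Balanced Clusters with Fair Outliers

The lower bounds assume $s<1<t$. If $s=1$ or $t=1$, every cluster must reproduce the overall proportions exactly, because shares sum to one. Although the threshold $1+t$ tends to 2 as $t\to1$, the hardness for *k*-median does not survive in the limit.

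**Theorem 7.1.** *Let $p=1$ and $\ell_a=u_a=n_a/n$, with any number of colors and any budgets. A randomized polynomial-time algorithm returns a feasible solution of expected cost $O(\log n)\,OPT$.*

The reason is that an exactly balanced cluster is described by a single number, however many colors there are. The proof is in Appendix D.

## 8 Conclusions

Under demographic parity, with unrestricted colors and constant additive slack, the allowed over-representation $t>1$ determines how far the outlier budgets must be relaxed. For every $s<1$, and assuming ETH, the threshold for constant-factor approximation is $1+t$, and color-blind centers suffice to meet it.

We do not know whether exact balance admits a constant factor with exact budgets and unrestricted colors. It would also be interesting to locate the threshold when the outlier rate is bounded away from zero.

## A The Lower Bounds: Analysis

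We first establish a gap for set systems and then embed it in the line.

**Lemma A.1.** *Fix a rational $\eta\in(0,1)$. Unless ETH fails, no polynomial-time algorithm, given a set $V$, a nonempty family $\mathcal H$ of its subsets and an integer $1\le q\le|V|$, distinguishes the following cases.*

- *Yes: some $q$-subset of $V$ meets every member of $\mathcal H$ in at most $\eta q$ elements.*
- *No: every $q$-subset of $V$ is contained in a member of $\mathcal H$.*

*Proof.* Dinur's theorem [17] transforms, in polynomial time, a 3-SAT formula with $\nu$ clauses into one with $N\le\nu\,\mathrm{polylog}\,\nu$ clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\delta_0N$ of the new clauses, for an absolute constant $\delta_0>0$. By repeating the formula, we may assume $N\ge\nu$.

Choose a constant integer $r$ with $(1-\delta_0/2)^r\le\eta$. Split the clauses into $B=\lceil\nu^{1/(4r)}\rceil$ blocks of at most $2N/B$ clauses each, and let $q=B^r$.

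An *item* is a pair $(g,\psi)$, where $g\in[B]^r$ and $\psi$ is an assignment to the variables of the blocks in $g$ that satisfies those blocks. Let $V$ be the set of items. If $|V|<q$, the formula is unsatisfiable, so assume $|V|\ge q$.

A *pattern* is a pair $(g,\pi)$, where $g\in[B]^r$ and $\pi$ assigns at most $q$ variables. Two items or patterns are *consistent* if they agree on every variable that both assign. A list of $q$ patterns is *admissible* if every collection of pairwise consistent entries has size at most $\eta q$. Each admissible list contributes to $\mathcal H$ the set
$$\{(g,\psi)\in V:\ \psi\text{ extends }\pi\text{ for some entry }(g,\pi)\text{ of the list}\}.$$
We also put the empty set in $\mathcal H$.

There are at most $q\,2^{6rN/B}$ items and $2^{O(q^2\log\nu)}$ lists, and $q=O(\nu^{1/4})$. Admissibility can be tested by examining $2^q$ collections. The construction therefore takes time $2^{o(\nu)}$.

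Suppose that an assignment $\phi$ satisfies the formula. For each $g$, take the item that agrees with $\phi$. This gives $q$ items. Those that lie in a given member of $\mathcal H$ extend distinct entries of its list, since their tuples $g$ differ. These entries all agree with $\phi$, so there are at most $\eta q$ of them.

Suppose instead that the formula is unsatisfiable. Pairwise consistent items have distinct tuples and extend to a common assignment. That assignment fails on at least $\delta_0B/2$ blocks, none of which occurs in these tuples. Hence any pairwise consistent collection has at most $(1-\delta_0/2)^rB^r\le\eta q$ items.

Now take any $q$ items. For each inconsistent pair, select one variable on which the two disagree. Restrict each item to the at most $q-1$ variables selected for its pairs. The resulting patterns have exactly the same inconsistent pairs as the items, so their list is admissible. Its set contains all $q$ items. ∎

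**Proof of Theorems 4.1 and 4.2.** We use one construction with two settings of its parameters:

| | $b$ | $\sigma$ | $\lambda$ |
|---|---|---|---|
| Theorem 4.1 | $\lceil1/(t-1)\rceil$ | $1$ | $0$ |
| Theorem 4.2 | $0$ | $s$ | $s$ |

In either case $\beta<\beta^*:=1+t-\lambda$. Choose a rational $0<\eta\le1/t$ such that
$$\beta(1+t\eta)<\beta^*-\eta.\tag{2}$$
Take an instance of Lemma A.1 with $V=\{1,\dots,m\}$ and $|\mathcal H|=h$.

*Instance.* There is one *majority* color, and one *minority* color for each set $a\in\mathcal H$. The integers $R$, $W$ and $M$ are chosen below. Put $n=RM$ and $D=4n$.

A *unit of type $i$* consists of $M$ points. It has $tW$ points of each minority color $a\ni i$ and $\sigma W$ points of each minority color $a\not\ni i$. Its remaining points have the majority color. We place on the line:

- for each $i\in V$, a *hub* of $b$ units of type $i$ at $iD$, and a *satellite* of one such unit at $iD+1$;
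- a *stray set* at $(m+1)D$, with $(1-\lambda)qW$ points of each minority color and no majority points;
- a *filler* at $(m+2)D$, which brings each minority color to $RW$ points and the total to $RM$ points.

The satellites, the filler and, when $b>0$, the hubs are called *sites*. Let $k$ be the number of sites minus $q$, so that $1\le k\le2m$. The budget of each color is its size times $(1+t\eta)q/R$, and the balance bounds are those of an $(s,t)$-instance. Thus every minority color has
$$z_a=(1+t\eta)qW,\qquad\ell_a=sW/M,\qquad u_a=tW/M.$$

*Choosing the sizes.* Let $L=tm(b+1)+q$. Choose $R=O(m)$ and $W=O(m)$ such that
$$\frac{R-L}{R}\ge\max\{s,1/t\},\qquad R-L\ge2(1+t)q+3,\qquad2k+1\le\frac{\eta W}2.\tag{3}$$
Set $\Gamma=n^{1-\delta}qhW$ for Theorem 4.1 and $\Gamma=0$ for Theorem 4.2. Write $\mu=hW/M$. Choose $M$ large enough that
$$t\mu\le1-s,\qquad t(1-\mu)\ge1,\qquad(1+t\eta)(1-\mu)\ge1,\qquad t(2^p\Gamma+qhW)\le\frac{\eta M}2.\tag{4}$$
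Since $\Gamma$ grows only as $M^{1-\delta}$, a value $M=\mathrm{poly}(m,h)$ suffices. We take $W$ and $M$ to be multiples of the product of the denominators of $s$, $t$ and $\eta$, so that all counts and budgets are integers.

*The sites are balanced.* If a set meets the bounds of all minority colors, its majority share is at least $1-t\mu\ge s$. The upper bound for the majority is $\min\{1,t(1-\mu)\}=1$. Such a set is therefore balanced. This applies to every hub and satellite.

The filler has between $(R-L)M$ and $RM$ points, and between $(R-L)W$ and $RW$ of each minority color. By (3), it meets the minority bounds too. In particular, all majority counts in the construction are nonnegative.

*Yes case.* Let $S$ be the promised $q$-subset. Open a center at every site except the satellites of $S$. Assign each open site to its own center, and discard the stray set.

For Theorem 4.2, discard the satellites of $S$. The cost is zero.

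For Theorem 4.1, consider each $i\in S$. Assign the satellite's points of the minority colors $a\not\ni i$ to hub $i$, and discard its other points. The enlarged hub has between $bM$ and $(1+\mu)bM$ points. It has between $bW$ and $tbW$ points of each minority color, because $b+1\le tb$. Since $s(1+\mu)\le1$ by (4), it is balanced. The cost is at most $qhW$.

In both settings, a minority color $a$ loses $tW$ points at each satellite $i\in S\cap a$, and $\lambda W$ points at each other satellite of $S$. Its total loss is at most
$$(1-\lambda)qW+\lambda qW+t\eta qW=z_a.$$
The majority loses at most $qM$ points. This is within its budget $(1+t\eta)q(1-\mu)M$ by (4). So the solution is feasible.

The supposed approximation algorithm must therefore return a solution of cost at most $\Gamma$, with slack 2 and with at most $\lceil\beta z_a\rceil$ outliers of each color. Call such a solution *acceptable*.

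*No case.* Assume that an acceptable solution exists. The *regions* of the instance are the $m$ hub–satellite pairs, the stray set and the filler. No cluster meets two regions, since it would cost at least $((D-1)/2)^p>n\ge\Gamma$.

Call a site *closed* if every center is at distance at least $1/2$ from it. Sites are at least 1 apart, so at least $q$ of them are closed. Each inlier at a closed site costs at least $2^{-p}$. Hence the closed sites together hold at most $2^p\Gamma\le M$ inliers.

The filler is not closed. Otherwise, by (3), there would be at least $(2(1+t)q+2)M$ outliers, whereas the total allowed is at most
$$\beta(1+t\eta)qM+h+1\le(2(1+t)q+1)M.$$

Choose $q$ closed sites, and let $I\subseteq V$ index their regions. Since $|I|\le q$, some minority color $a\in\mathcal H$ contains $I$. Let $Y$ be the union of these regions and the stray set. Then
$$|Y\cap X_a|=t(b+1)|I|W+(1-\lambda)qW.$$
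Each chosen site has at least $M$ points, and the stray set has at most $qhW$ points. The number of inliers in $Y$ is therefore at most
$$N_Y:=(b+1)|I|M-qM+2^p\Gamma+qhW.$$
These inliers form at most $k$ whole clusters. By the upper balance bound, at most $(tW/M)N_Y+2k$ of them have color $a$. The number of outliers of color $a$ is thus at least
$$\beta^*qW-\frac{tW}{M}(2^p\Gamma+qhW)-2k\ \ge\ (\beta^*-\eta)qW+1\ >\ \beta z_a+1,$$
where we used (3) and (4), and then (2). This contradicts acceptability.

The instance has size polynomial in $m$ and $h$. Running the algorithm and testing whether its output is acceptable would therefore distinguish the two cases of Lemma A.1 in polynomial time. ∎

## B BlindAssign: Analysis

**Lemma B.1.** *The program $LP(C,\boldsymbol z')$ in Algorithm 1 has a solution of cost at most $(2+\alpha^{1/p})^p\,OPT$.*

*Proof.* Let $P_j$ be the nonempty clusters of an optimal solution, with centers $o_j$. Let $I$ be the set of inliers of the plain algorithm. Then
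$$|X\setminus I|\le\beta_0z,\qquad\sum_{x\in I}d(x,C)^p\le\alpha\,OPT.$$
Put $\theta_j=|P_j\cap I|/|P_j|$. Assign a $\theta_j$ fraction of every point of $P_j$ to the center of $C$ nearest to $o_j$.

Each center receives a nonnegative combination of balanced sets, so the balance constraints hold. The unassigned weight of color $a$ is at most
$$z_a+\sum_j(1-\theta_j)|P_j\cap X_a|\ \le\ z_a+u_a\sum_j|P_j\setminus I|\ \le\ z_a+\beta_0u_az.$$

By the triangle inequality and Minkowski's inequality, the $p$-th root of the cost is at most
$$\Big(\sum_j\theta_j\sum_{x\in P_j}d(x,o_j)^p\Big)^{1/p}+\Big(\sum_j\theta_j|P_j|\,d(o_j,C)^p\Big)^{1/p}.$$
The first term is at most $OPT^{1/p}$. Since $\theta_j|P_j|=|P_j\cap I|$, the second is at most
$$\Big(\sum_j\sum_{x\in P_j\cap I}\big(d(o_j,x)+d(x,C)\big)^p\Big)^{1/p}\le(1+\alpha^{1/p})\,OPT^{1/p}.\qquad∎$$

The next lemma is the rounding of [10], with one more layer of nodes for the budgets.

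**Lemma B.2.** *A solution $y$ of $LP(C,\boldsymbol z')$ can be rounded in polynomial time, at no greater cost, to an assignment whose clusters are balanced with slack 2 and which has at most $\lceil z'_a\rceil$ outliers of each color $a$.*

*Proof.* For $x\in X_a$ and $i\in C$, send $y_{xi}$ units of flow along the path
$$\text{source}\to a\to x\to(i,a)\to i\to\text{sink}.$$
The arc $x\to(i,a)$ costs $d(x,i)^p$, and all other arcs are free. Constrain the flow on each arc to lie between the floor and the ceiling of its present value. By the integrality of minimum-cost flows, some integral flow within these bounds costs no more than $y$.

This flow assigns each point at most once. It assigns at least $\lfloor n_a-z'_a\rfloor=n_a-\lceil z'_a\rceil$ points of color $a$. Each cluster size, and each color count within a cluster, changes by less than 1. Since $\ell_a,u_a\le1$, slack 2 suffices. ∎

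For exponents other than 1 and 2 we need a plain algorithm. For completeness, we derive one from the penalty method of [12] and the iterative rounding of [24].

**Lemma B.3.** *For every $p\ge1$ and $\epsilon\in(0,1]$, there is a polynomial-time plain $(2\cdot9^p(1+1/\epsilon),\,1+\epsilon)$-algorithm.*

*Proof.* Let $\varphi$ be nondecreasing with $\varphi(0)=0$. We first find $C$ with $|C|\le k$ and
$$\sum_x\varphi(d(x,C)/9)\le\min_{|O|\le k}\sum_x\varphi(d(x,O)).\tag{5}$$

For each point $x$, list the distinct values of $\{0\}\cup\{d(x,i):i\in F\}$ as $0=r_0<r_1<\cdots$. For each $j\ge1$, create a *request* $e$ with point $x_e=x$, radius $r_e=r_{j-1}$, weight $\omega_e=\varphi(r_j)-\varphi(r_{j-1})$ and ball $B_e=\{i\in F:d(x_e,i)\le r_e\}$.

The requests of $x$ with $d(x,O)>r_e$ weigh exactly $\varphi(d(x,O))$. Those with $d(x,C)>9r_e$ weigh at least $\varphi(d(x,C)/9)$.

Start with a vector $y\in\mathbb R^F_{\ge0}$ that minimizes $\sum_e\omega_e\max\{0,1-y(B_e)\}$ subject to $y(F)\le k$. Its value is at most the right side of (5). Initially all requests are *active*, and a family $\mathcal G$ of requests is empty. Repeat the following two steps.

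1. Deactivate, one at a time, each active $e$ with $y(B_e)\ge1$. If every $f\in\mathcal G$ whose ball meets $B_e$ has $r_f>2r_e$, remove these requests from $\mathcal G$ and insert $e$.
2. Replace $y$ by a vertex minimizing $\sum_{e\text{ active}}\omega_e(1-y(B_e))$ subject to $y\ge0$, $y(F)\le k$, $y(B_f)\ge1$ for $f\in\mathcal G$, and $y(B_e)\le1$ for active $e$. Stop if no constraint of the last kind is tight.

The previous $y$ is always feasible in step 2, so the value never increases. Every further round deactivates a request, so the process ends after polynomially many rounds. The balls of $\mathcal G$ remain disjoint. The final $y$ is therefore a vertex of a laminar system with integer bounds, and hence is integral.

Let $C$ be the support of $y$, or any single center if the support is empty. Every active request has $y(B_e)=0$, so the final value equals the total active weight.

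We claim that every deactivated $e$ has some $f\in\mathcal G$ with
$$d(x_e,x_f)+3r_f\le9r_e.$$
When $e$ is deactivated, we can take either $f=e$ or a request $f$ with $r_f\le2r_e$ whose ball meets $B_e$. If $f$ is later replaced by $g$, then $d(x_f,x_g)+3r_g\le r_f+4r_g\le3r_f$, so the claim persists. Since $C$ meets $B_f$, we obtain $d(x_e,C)\le9r_e$. This proves (5).

Now let $\Phi$ be the plain optimum. If $\Phi=0$, opening the $k$ most populated candidate locations is optimal. If $z=0$, apply (5) with $\varphi(r)=r^p$.

Otherwise, try powers of two $\Theta$, one of which satisfies $\Phi\le\Theta\le2\Phi$. Put $\tau=\Theta/(\epsilon z)$ and $\varphi(r)=\min\{r^p,\tau\}$. For the correct $\Theta$, the right side of (5) is at most
$$\Theta+z\tau=(1+\epsilon)z\tau=(1+1/\epsilon)\Theta.$$
So at most $(1+\epsilon)z$ points have $(d(x,C)/9)^p\ge\tau$. Discard them. The other points cost at most $9^p(1+1/\epsilon)\Theta$. Return the cheapest trial that discards at most $(1+\epsilon)z$ points. ∎

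*Deriving the main theorems.* Lemmas B.1 and B.2 give Theorem 5.1.

For Theorem 5.2, apply (1). The algorithms of [24] have $\beta_0=1$ and $\alpha$ arbitrarily close to $7.081$ and $53.002$, respectively. We have $2+7.081<9.1$ and $(2+\sqrt{53.002})^2<87$. The third item uses Lemma B.3.

For Corollary 5.3, apply Theorem 5.1 with $\ell_a=0$, so that $OPT\le\Phi$. For fixed centers and no balance constraints, it is optimal to use nearest centers and to discard the farthest points of each color. Doing so costs no more than the output of BlindAssign. ∎

## C TopParts: Analysis

Fix an optimal solution. Call a partition of $X\cup F$ *good* if every inlier of this solution lies in the same part as its center.

**Lemma C.1.** *For a good partition, the program in Algorithm 2 has a solution that assigns points only within their own parts.*

*Proof.* Let $\mathcal S$ be the set of chosen parts, and let $\mathcal O$ be the set of parts that contain optimal centers. Let $w$ be the number of optimal inliers in the parts of $\mathcal O\setminus\mathcal S$.

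A union of disjoint balanced sets is balanced, so $w$ is at most the total capacity of $\mathcal O\setminus\mathcal S$. By the choice of $\mathcal S$, this is at most the total capacity of $\mathcal S\setminus\mathcal O$. All points in the latter parts are optimal outliers, so their total capacity is at most $z$.

Keep the optimal inliers in the parts of $\mathcal S\cap\mathcal O$. In the parts of $\mathcal S\setminus\mathcal O$, scale down maximum balanced fractional subsets until their total weight is $w$. Assign all of this weight to the centers of the respective parts.

Compared with the optimal solution, color $a$ loses weight at most $u_aw$ and gains weight at least $\ell_aw$. Its unassigned weight is therefore at most $z_a+(u_a-\ell_a)z$. ∎

**Proof of Theorem 6.1.** For each $r\in\{0\}\cup\{d(x,i):x\in X,\,i\in F\}$, join $x\in X$ to $i\in F$ whenever $d(x,i)\le r$, and run TopParts on the connected components. Return the cheapest solution found.

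One of these values of $r$ is the largest assignment distance in the optimal solution, or zero if there are no inliers. For this value, the partition is good and $r^p\le OPT$. A point and a center in the same component are at distance at most $2nr$. Lemmas C.1 and B.2 thus give a solution of cost at most $n(2nr)^p\le2^pn^{p+1}\,OPT$.

For $p=1$ and $OPT>0$, also try powers of two $\Theta$, one of which satisfies $OPT\le\Theta\le2\,OPT$. By [8], one can sample a partition into parts of diameter $O(\Theta\log n)$ that separates any pair $x,i$ with probability at most $d(x,i)/(2\Theta)$. For the correct $\Theta$, a union bound over the optimal inliers shows that this partition is good with probability at least $1/2$. In that event, the cost is $O(n\log n)\,OPT$. ∎

## D Exactly Balanced Clusters: Analysis

**Proof of Theorem 7.1.** Let $g=\gcd_an_a$ and $e_a=n_a/g$. The numbers $e_a$ have greatest common divisor 1. Hence a set is balanced exactly when, for some integer $w\ge0$, it has $we_a$ points of each color $a$. Call $w$ its *load*. A solution with balanced clusters is feasible exactly when its total load $G\le g$ satisfies $n_a-Ge_a\le z_a$ for all $a$.

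By [18], we can sample a rooted tree whose leaves are the locations of $X\cup F$, such that tree distances dominate $d$ and have expected stretch $O(\log n)$. All leaves have the same depth, and the length $l(v)$ of the edge above a node $v$ depends only on its level.

For integer loads $w$ on the candidate centers, let $w(v)$ be the total load below $v$. Let $n_a(v)$ be the number of points of color $a$ below $v$. Define
$$\Psi(w)=\sum_{v\ne\text{root}}l(v)\sum_a\max\{0,\ e_aw(v)-n_a(v)\}.$$
Every balanced assignment with loads $w$ has tree cost at least $\Psi(w)$, because any shortage below $v$ must be supplied through the edge above $v$.

Conversely, suppose that the total load is at most $g$. Give each center $i$ exactly $e_aw_i$ slots of color $a$. Process the tree from the leaves upward. At each node, match as many free slots as possible to free points of the same color in its subtree.

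After $v$ is processed, exactly $\max\{0,e_aw(v)-n_a(v)\}$ slots of color $a$ below it remain free. None remains at the root. The tree distance of a matched pair is twice the distance from the slot to the node at which it was matched. The resulting assignment is balanced and has tree cost $2\Psi(w)$.

Finally, the term of $\Psi$ at $v$ depends only on $w(v)$. We can therefore minimize $\Psi$ by dynamic programming. The state at $v$ records the number of centers and the total load below $v$, and the children of a node are merged one at a time. There are $O(kn)$ states per node. At the root, choose the best state with at most $k$ centers and a feasible total load.

The resulting solution is feasible. Its cost in $d$ is at most twice the tree cost of an optimal solution, and the expectation of that tree cost is $O(\log n)\,OPT$. ∎
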